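# CONVEX ZERO ATTRACTORS FOR SPARSE LMS WITH CORRELATED INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the steady-state excess mean square error (MSE) of the Zero-Attracting LMS (ZA-LMS) can be lowered by replacing its $\ell_1$ penalty with another convex penalty. The system has $N$ taps, of which $K\le N/2$ are non-zero, with random positions, random signs and continuously distributed magnitudes. The regressors are independent and Gaussian, and their covariance has unit diagonal and eigenvalues at least $1/2$. The step size is small and the signal-to-noise ratio is high. In this setting we prove a lower bound for all convex penalties in terms of the input eigenvalues. We then construct a convex attractor that meets the bound within a factor $O(\sqrt{\log(N/K)})$. The best convex penalty improves on the optimally tuned ZA-LMS by a factor of at most $O((N/K)^{1/6})$. White noise plus a weak periodic component shows that the exponent $1/6$ is exact.

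**Index Terms:** LMS, sparse systems, zero attractor, convex penalty, correlated input, lower bound

## 1. INTRODUCTION

The Least Mean Square (LMS) filter [1] has an excess MSE proportional to its length, even when almost all taps of the unknown system vanish. Chen, Gu and Hero [2] added an $\ell_1$ penalty to its cost and obtained the ZA-LMS. Their analysis allows correlated input and gives a condition under which the excess MSE decreases. They later admitted general convex penalties [3], proving dominance over the LMS for white input and a one-step comparison for correlated input. Other analyses model the error of specific attractors by treating the taps as Gaussian [4, 5, 6]. These works do not say which convex penalty is best, or how the answer depends on the input.

For batch estimation, the $\ell_1$ norm is known to be optimal among sorted $\ell_1$ norms at low noise, for Gaussian designs and untied coefficients [7]. It is also optimal among convex regularizers for certain restricted isometry criteria [8]. Lower bounds for convex penalized least squares are given in [9, 10]. These results do not cover the persistent gradient noise of an adaptive filter. A closer analogue is the Bayesian LASSO, whose penalty cannot both suppress fluctuations and keep the bias small [11].

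We show that for correlated input the $\ell_1$ norm can be beaten by a polynomial factor, and we find the exponent. Under the assumptions of Section 2.1, and when the eigenvalues of the input covariance $R$ are not too large, the excess MSE in units of step size times noise power has order

$$\sqrt{K\,\mathrm{tr}\,R^2}\quad\text{for the ZA-LMS},\qquad \sqrt{K/N}\;\mathrm{tr}\,R^{3/2}\quad\text{for the best convex penalty},$$

the latter up to a factor $O(\sqrt{\log(N/K)})$. No approximation is made for the distribution of the taps. The new penalty is a weighted form of the generalized Huber function of Selesnick [12]. Its curvature is proportional to $R^{1/2}$, a choice suggested by linear-quadratic control.

Section 2 proves the lower bound, introduces the new filter and compares it with the ZA-LMS. Section 3 gives examples, including the extremal input. Section 4 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_R^2=u^TRu$. The symbol $\circ$ is the entrywise product. Functions of $R$ act on its eigenvalues $\lambda_k$, the largest of which is $\lambda_{\max}$. Angle brackets $\langle\cdot\rangle$ denote the upper limit of time averages.

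## 2. ALGORITHMS AND BOUNDS

### 2.1. Review of the regularized LMS

The observations are $y(n)=w^Tx(n)+v(n)$. We make the following assumptions throughout.

**A1.** The regressors $x(n)\sim\mathcal N(0,R)$ and noise samples $v(n)\sim\mathcal N(0,\sigma^2)$ are all independent. Also $R_{jj}=1$ and $R\succeq \frac12I$.

**A2.** The system $w\in\mathbb R^N$ is independent of these signals. Its support $S$ is a uniformly random set of size $K$, with $1\le K\le N/2$. The non-zero taps have independent uniform signs and i.i.d. bounded magnitudes with a density.

A1 contains the independence assumption used in [2]. Write

$$s=\mathrm{sgn}\,w,\qquad M=N/K,\qquad L=1+\ln M .$$

For a convex penalty $f$, the filter starts from $w(0)=0$ and is updated by

$$w(n+1)=w(n)+\mu e(n)x(n)-g(n),\qquad e(n)=y(n)-w^T(n)x(n), \tag{1}$$

where $g(n)$ is a measurable choice of subgradient of $f$ at $w(n)$. We also admit the proximal form $g(n)\in\partial f(w(n+1))$, which includes projection onto a convex set. The ZA-LMS is the case $g(n)=\rho\,\mathrm{sgn}\,w(n)$.

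With $d(n)=w(n)-w$, the excess MSE is

$$P=\big\langle E\|d(n)\|_R^2\big\rangle ,$$

where the expectation includes the random system. Let $P_{\rm ZA}$ be its infimum over $\rho\ge0$ for the ZA-LMS. Let $P_{\rm cvx}$ be its infimum over all convex penalties. The penalty is fixed in time, but it may be non-separable and may depend on $R,K,\mu,\sigma$ and the law of $w$. For reference, the standard LMS has $P\sim\mu\sigma^2N/2$ as $\mu\to0$.

The results involve two functions of the spectrum:

$$\Psi(m)=\sum_k\frac{\lambda_k^{3/2}}{\sqrt{\lambda_k}+\sqrt m},\qquad \Phi(t)=\sum_k\lambda_k\min\Big\{1,\frac{\lambda_k}{t}\Big\}. \tag{2}$$

### 2.2. A lower bound for every convex penalty

**Theorem 1.** *Under A1 and A2, for every $0<\mu\le 1/(2N)$,*

$$\liminf_{\sigma\to0}\frac{P_{\rm cvx}}{\mu\sigma^2}\ \ge\ \frac{\Psi(M)}{16}. \tag{3}$$

The proof uses convexity only through the following lemma, which says that an attractor cannot react strongly to noise without a large bias. A set of pairs is called *monotone* if any two of its members satisfy $(g-g')^T(w-w')\ge0$.

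**Lemma 1.** *Let $w$ satisfy A2, let $g$ be square integrable, and suppose that the support $\Gamma$ of $(w,g)$ is monotone. Put $\bar g=E[g\,|\,w]$ and suppose $E[\bar g^TR^{-1}\bar g]\le\beta^2$. Then every zero-mean square-integrable vector $X$ that is independent of $w$ satisfies*

$$E[g^TX]\le2\beta\sqrt{M\,E\|X\|^2}.$$

*Proof.* For $\varsigma=\pm1$ define $h_j^\varsigma(w)=\sup\{\varsigma g_j:(w,g)\in\Gamma\}$. These functions are Borel because $\Gamma$ is closed. Almost surely $g_j$ and $\bar g_j$ lie in the interval $[-h_j^-,h_j^+]$. Let $b_j(w)$ be its half-width.

If only $w_j$ is varied, monotonicity orders these intervals, so at most countably many are non-degenerate. Non-zero taps have a density. Hence $b_j=0$ almost surely on $\{j\in S\}$.

Now condition on the event $\mathcal E_{ij}=\{i\in S,\ j\notin S\}$. Form $w'$ by moving the magnitude $|w_i|$ to position $j$ and giving it an independent uniform sign $\varsigma$. Then $w'$ has the law of $w$ given $\mathcal E_{ji}$, and $s_i$ is a uniform sign independent of $w'$. Monotonicity between $w$ and $w'$ gives

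$$h_j^{\varsigma}(w)+h_i^{s_i}(w')\le s_i\bar g_i(w)+\varsigma\,\bar g_j(w').$$

Take expectations. The second term on the left has mean $E[b_i\,|\,\mathcal E_{ji}]\ge0$, and the events $\mathcal E_{ij}$ and $\mathcal E_{ji}$ are equally likely. Therefore

$$E[b_j1_{\mathcal E_{ij}}]\le E[s_i\bar g_i1_{\mathcal E_{ij}}]+E[s_j\bar g_j1_{\mathcal E_{ji}}].$$

Put $r_j=E[s_j\bar g_j\,|\,j\in S]$. Summing over $i\ne j$ yields

$$K\,E[b_j]\le E|s^T\bar g|+K|r_j|. \tag{4}$$

Since $E[ss^T]=I/M$, we have $E\|s\|_R^2=K$. The Cauchy–Schwarz inequality then gives $E|s^T\bar g|\le\beta\sqrt K$. Similarly, the vector $z=r\circ s$ satisfies

$$E[z^T\bar g]=E\|z\|_R^2=\|r\|^2/M,$$

so $\|r\|\le\beta\sqrt M$. By (4), the vector $(E[b_j])_j$ has norm at most $2\beta\sqrt M$.

The midpoint $c_j(w)$ of the $j$-th interval is integrable and independent of $X$. Thus

$$E[g^TX]=\sum_jE[(g_j-c_j)X_j]\le\sum_jE[b_j]\,E|X_j|,$$

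and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* Take noise levels $\sigma_l\to0$ and penalties for which $P/\sigma_l^2\to p<\infty$. We must show $p\ge\mu\Psi(M)/16$. Put

$$A=R+(MR)^{1/2},\qquad B=RA^{-1}.$$

The eigenvalues $\alpha_k$ of $A$ are at most $2N$, so $\mu\alpha_k\le1$. Alongside the filter, run the stationary recursion

$$X(n+1)=(I-\mu A)X(n)+\mu Bx(n)v(n)/\sigma_l,$$

which is independent of $w$. Its covariance commutes with $R$ and has eigenvalues at most $\mu\lambda_k^3/\alpha_k^3$.

Draw $n$ uniformly from $\{0,\dots,T_l-1\}$, where $T_l\to\infty$ is chosen so that $E\|d(n)\|_R^2/\sigma_l^2\le p+o(1)$. Divide $d(n),d(n+1),g(n),v(n)$ by $\sigma_l$. The resulting variables, together with $w,x(n),X(n),X(n+1)$, are tight. A subsequential weak limit satisfies

$$d'=(I-\mu xx^T)d+\mu vx-g,\qquad X'=(I-\mu A)X+\mu vBx. \tag{5}$$

In this limit:

- $x\sim\mathcal N(0,R)$, $v\sim\mathcal N(0,1)$ and $(w,d,X)$ are independent;
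- $(w,d',X')$ has the law of $(w,d,X)$, and $X'$ is independent of $w$;
- $E\|d\|_R^2\le p$, so $g$ is square integrable by (5).

Before the limit, monotonicity of $\partial f$ shows that two independent copies of the rescaled variables obey

$$(g-\tilde g)^T\big(w-\tilde w+\sigma_l(d-\tilde d)\big)\ge0,$$

with $d'$ in place of $d$ for the proximal form. Hence the limiting support of $(w,g)$ is monotone. Taking means in (5) given $w$ yields $\bar g=-\mu R\,E[d\,|\,w]$. Lemma 1 therefore applies with $\beta=\mu\sqrt p$.

Expanding $E[d'^TX']=E[d^TX]$ by (5) gives

$$\mu^2\,\mathrm{tr}(BR)=\mu E[d^T(R+A-\mu RA)X]+E[g^TX']. \tag{6}$$

Here $\mathrm{tr}(BR)=\sum_k\lambda_k^2/\alpha_k=\Psi(M)$.

The eigenvalues of $R+A-\mu RA$ lie in $[0,2\alpha_k]$. By Cauchy–Schwarz, the first term on the right of (6) is at most $2\mu\sqrt{p\mu\Psi(M)}$. Since $M\lambda_k\le\alpha_k^2$, we have $M\,E\|X'\|^2\le\mu\Psi(M)$, so Lemma 1 gives the same bound for the second term. Thus $\mu^2\Psi(M)\le4\mu\sqrt{p\mu\Psi(M)}$, as required. ∎

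### 2.3. The Spectrally Weighted Zero-Attracting LMS (SZA-LMS)

The proof above suggests an attractor whose stiffness in the $k$-th eigendirection is proportional to $\sqrt{\lambda_k}$. Its entries must also saturate, to limit the bias on large taps. Define

$$m=M/L,\qquad Q=(mR)^{1/2},\qquad H=Q^2R(R+Q)^{-1},\qquad \rho_j=\sigma\mu^{3/2}\sqrt{LH_{jj}},$$

and consider the convex penalty

$$f(u)=\max_{|g_j|\le\rho_j\ \forall j}\Big\{g^Tu-\frac1{2\mu}\,g^TQ^{-1}g\Big\}. \tag{7}$$

The SZA-LMS is the update (1) with $g(n)=\nabla f(w(n))$, which is the maximizer in (7) at $u=w(n)$. Without the quadratic term, (7) would be a weighted $\ell_1$ norm.

**Theorem 2.** *Under A1 and A2, there is $\mu_0>0$ such that for $\mu\le\mu_0$ and every $\sigma>0$ the SZA-LMS satisfies*

$$P\le17\,\mu\sigma^2\,\Psi(M/L)\le17\sqrt L\;\mu\sigma^2\,\Psi(M). \tag{8}$$

*Proof.* The second inequality follows from (2). For the first, rescale so that $\sigma=1$. Below, $C$ and $o(1)$ may depend on $N,K,R$, but not on $w$. Let $X(n)$ be the stationary solution of

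$$X(n+1)=(I-\mu R-\mu Q)X(n)+\mu v(n)x(n).$$

For small $\mu$ its covariance is at most $\mu R(R+Q)^{-1}$. Hence $E\|X\|_R^2\le\mu\Psi(m)$ and $E(\mu QX)_j^2\le\mu^3H_{jj}$. Note also that $\mathrm{tr}\,H=m\Psi(m)$.

Define a comparison attractor $g^\circ$ as follows. For $j\in S$ put $g_j^\circ=\rho_js_j$. For $j\notin S$ let $g^\circ_j$ be $(\mu QX)_j$ clipped to $[-\rho_j,\rho_j]$. Put $z=g^\circ-\mu QX$.

By the Lindeberg central limit theorem, $\mu^{-3/2}(\mu QX)_j$ tends to $\mathcal N(0,H_{jj}/2)$ as $\mu\to0$, and its second moment converges. A standard normal $G$ satisfies $E(|G|-t)_+^2\le e^{-t^2/2}$. So for small $\mu$ the mean square clipping error in tap $j$ is at most $\mu^3H_{jj}/M$. On the event $j\in S$, which has probability $1/M$, the mean of $z_j^2$ is at most $(L+1)\mu^3H_{jj}$. Consequently

$$E\|z\|^2\le\frac{L+2}{M}\,\mu^3\,\mathrm{tr}\,H\le3\mu^3\Psi(m). \tag{9}$$

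Optimality in (7) gives $(w+d-Q^{-1}g/\mu)^T(g-g^\circ)\ge0$. The choice of $g^\circ$ on $S$ gives $w^T(g-g^\circ)\le0$. With $\Delta=d-X$ and $X=Q^{-1}(g^\circ-z)/\mu$, it follows that

$$\Delta^T(g-g^\circ)\ge\frac1\mu(g-g^\circ+z)^TQ^{-1}(g-g^\circ)\ge-\frac{z^TQ^{-1}z}{4\mu}. \tag{10}$$

The noise cancels in the recursion for $\Delta$:

$$\Delta(n+1)=\Delta-\mu R\Delta-(g-\mu QX)-\mu(xx^T-R)d .$$

The last term has conditional mean zero, and $E\|g-\mu QX\|^2\le C\mu^3$. Therefore

$$E\|\Delta(n+1)\|^2-E\|\Delta\|^2\le-(2\mu-C\mu^2)E\|\Delta\|_R^2-2E[\Delta^T(g-g^\circ)]-2E[\Delta^Tz]+C\mu^3 .$$

Apply (10) and $-2\Delta^Tz\le\mu\|\Delta\|_R^2+z^TR^{-1}z/\mu$. Since $m\ge1$, both $Q^{-1}$ and $R^{-1}$ are at most $2I$. The right side is thus at most

$$-(\mu-C\mu^2)E\|\Delta\|_R^2+3E\|z\|^2/\mu+C\mu^3 .$$

Averaging over time and using (9) gives $\langle E\|\Delta\|_R^2\rangle\le(9+o(1))\mu\Psi(m)$. The triangle inequality now yields $P\le(16+o(1))\mu\Psi(m)$. ∎

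Theorems 1 and 2 determine $P_{\rm cvx}$, for small step size and high signal-to-noise ratio, within a factor $O(\sqrt L)$. If $\lambda_{\max}\le M$, then $\Psi(M)$ is within a factor of two of $\sqrt{K/N}\,\mathrm{tr}\,R^{3/2}$.

### 2.4. Comparison with the ZA-LMS

**Theorem 3.** *Under A1 and A2, there is $\mu_0>0$ such that for $\mu\le\mu_0$ and $\sigma\le1$,*

$$\frac1{65}\min\Big\{\sqrt K\|R\|_F,\ \frac{\|R\|_F^2}{\lambda_{\max}}\Big\}\le\frac{P_{\rm ZA}}{\mu\sigma^2}\le33\min_{t\ge1}\{\Phi(t)+Kt\}. \tag{11}$$

*In particular, $P_{\rm ZA}$ has order $\mu\sigma^2\sqrt K\|R\|_F$ whenever $\sqrt K\lambda_{\max}\le\|R\|_F$.*

We first pass to continuous time by a standard diffusion approximation.

**Lemma 2.** *Consider ZA-LMS filters with $\mu_l\to0$, $\sigma_l\le1$ and $\rho_l=a_l\sigma_l\mu_l^{3/2}$. Put $J_l=P/(\mu_l\sigma_l^2)$, and suppose that $(a_l)$ or $(J_l)$ is bounded. Along a subsequence, $a_l\to a$ and $J_l\to J$, with $Ka^2\le J<\infty$. Moreover $J=E\|U\|_R^2$ for a stationary solution of*

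$$dU=-(RU+a\varsigma)\,dt+dW,\qquad \varsigma_j=\begin{cases}s_j,&j\in S,\\ \mathrm{sgn}\,U_j,&j\notin S,\end{cases} \tag{12}$$

*where $W$ is a Brownian motion with covariance $R$, independent of $(w,U(0))$.*

*Proof.* Suppose first that $(J_l)$ is bounded. For small $\mu$ the LMS recursion is mean-square stable. The attractor is bounded, so $\sup_nE\|d(n)\|^2<\infty$. Also

$$E[s^Td(n+1)]-E[s^Td(n)]=-\mu E[s^TRd(n)]-\rho E[s^T\mathrm{sgn}\,w(n)].$$

Since $P\to0$, the time-averaged probability of a wrong sign on $S$ tends to zero. Averaging the identity gives $\rho(K-o(1))\le\mu\sqrt{KP}$. Hence $Ka_l^2\le(1+o(1))J_l$, and $(a_l)$ is bounded.

Suppose now that $(a_l)$ is bounded. The vector $u(n)=d(n)/(\sigma\sqrt\mu)$ obeys

$$u(n+1)=u-\mu Ru-\mu a_l\,\mathrm{sgn}\,w(n)+\sqrt\mu\,xv/\sigma-\mu(xx^T-R)u .$$

Expanding the fourth power and using $R\succeq I/2$ gives, for small $\mu$,

$$E\|u(n+1)\|^4\le(1-\mu)E\|u(n)\|^4+C\mu,$$

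with $C$ independent of $l$. In particular $(J_l)$ is bounded.

Choose $T_l$ with $\mu_lT_l\to\infty$, so that over $[0,T_l)$ the average of $E\|u\|_R^2$ is $J_l+o(1)$ and the average of $E\|u\|^4$ is at most $2C$. Start at a uniformly random time in this range, and interpolate with time step $\mu_l$.

The sums of $\sqrt\mu\,xv/\sigma$ converge to $W$ by Donsker's theorem. The sums of $\mu(xx^T-R)u$ are martingales of variance $O(\mu)$ on compact intervals. The remaining drift is bounded in mean square. The paths are therefore tight, and every limit is stationary because of the random starting time.

Locally uniform convergence identifies the drift as in (12), except at times when $U_j=0$ for some $j\notin S$. These times have measure zero by the occupation formula, since $U_j$ has quadratic variation $t$. The fourth moment bound gives $J_l\to E\|U\|_R^2$. ∎

*Proof of Theorem 3.* By Lemma 2 and a subsequence argument, it suffices to bound $J$ in (12). All auxiliary processes below have initial values independent of $(w,U(0),W)$.

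*Lower bound.* Put $\tau=a^2+\lambda_{\max}$. Let $X$ be the stationary solution of $dX=-\tau X\,dt+dW$, whose covariance is $R/(2\tau)$. With $\kappa=\sqrt{a^2+2\tau}-a$, define

$$\varphi(u)=u-\frac a\tau\,\mathrm{sgn}(u)\big(1-e^{-\kappa|u|}\big).$$

Direct differentiation gives

$$\tfrac12\varphi''-a\,\mathrm{sgn}(u)\varphi'-\tau\varphi=-\tau u\qquad(u\ne0).$$

The derivative $\varphi'$ is Lipschitz. Since $\tau\ge a^2$, it satisfies $1\ge\varphi'\ge\kappa^2/(2\tau)>1/4$.

Let $\varphi_j=\varphi$ for $j\notin S$ and $\varphi_j(u)=u$ for $j\in S$. By Itô's formula, the drift of $\sum_j\varphi_j(U_j)(RX)_j$ is

$$-\tau U^TRX-a\,s^TRX+\sum_j\varphi_j'(U_j)\big[(R^2)_{jj}-(RU)_j(RX)_j\big].$$

The time average of its expectation tends to zero. The second term has mean zero because $X$ is independent of $w$. Hence, by Cauchy–Schwarz,

$$\tfrac14\|R\|_F^2\le\tau\sqrt{\frac{J\,\mathrm{tr}R^2}{2\tau}}+\sqrt{\frac{\lambda_{\max}J\,\mathrm{tr}R^3}{2\tau}}\le\sqrt{2J\tau}\,\|R\|_F .$$

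Thus $J\ge\|R\|_F^2/(32\tau)$. If $a^2\le\lambda_{\max}$, then $J\ge\|R\|_F^2/(64\lambda_{\max})$. Otherwise, multiplying by $J\ge Ka^2$ gives $J\ge\sqrt K\|R\|_F/8$.

*Upper bound.* Fix $a^2=t\ge1$ and write $\Phi=\Phi(t)$. Split $R$ into $R_1=\min\{R,t\}$ and $R_2=R-R_1$. Then

$$\Phi=\|R_1\|_F^2/t+\mathrm{tr}\,R_2,\qquad r_j:=(R_1)_{jj}\in[\tfrac12,1].$$

On an enlarged probability space, write $W=W_1+W_2$ with independent Brownian motions of covariances $R_1$ and $R_2$. Define independent processes $X$ and $Y$ by

$$dX=-RX\,dt+dW_2,\qquad dY_j=-a\,\mathrm{sgn}(Y_j)\,dt+dW_{1,j}.$$

Take $X$ stationary. Its covariance is $R_2R^{-1}/2$, so $E\|X\|_R^2$ and $tE\|X\|^2$ are both at most $\Phi/2$.

Each equation for $Y_j$ has a unique strong solution. Its invariant density is $(a/r_j)e^{-2a|y|/r_j}$, which is bounded by $2a$ and has variance $r_j^2/(2t)$. Start $Y_j$ in this law, as a quantile transform of the $j$-th entry of an independent $\mathcal N(0,R_1)$ vector.

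At any fixed time, $Y_j$ is then a centered functional of a Gaussian element indexed by $j$. These elements have correlations $\varrho_{ij}=(R_1)_{ij}/\sqrt{r_ir_j}$. The Wiener chaos expansion [13] gives

$$E[Y_iY_j]=\sum_{k\ge1}\varrho_{ij}^k\,G^{(k)}_{ij},$$

where each $G^{(k)}$ is a Gram matrix of chaos coefficients. By the Schur product theorem, $\mathrm{Cov}\,Y=R_1\circ G$ with $G\succeq0$ and $G_{jj}\le1/(2t)$. Schur's inequality [14] gives $\|R_1\circ G\|\le\|R_1\|\max_jG_{jj}\le1/2$. Therefore

$$E\|Y\|_R^2=\mathrm{tr}\big(R_1(R_1\circ G)\big)+\mathrm{tr}\big(R_2(R_1\circ G)\big)\le\frac{\|R_1\|_F^2}{2t}+\frac{\mathrm{tr}R_2}2=\frac\Phi2 .$$

The difference $\Delta=U-X-Y$ has no Brownian part, and the time derivative of $\frac12\|\Delta\|^2$ is

$$-\|\Delta\|_R^2-\Delta^TRY-a\Delta^T(\varsigma-\mathrm{sgn}\,Y). \tag{13}$$

We bound the last two terms in three steps.

- The middle term is at most $\frac14\|\Delta\|_R^2+\|Y\|_R^2$.
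- In the last term, the taps in $S$ contribute at most $2a\sqrt K\|\Delta\|\le\frac14\|\Delta\|_R^2+8Kt$.
- A tap $j\notin S$ contributes only if $U_j$ and $Y_j$ have different signs, and then at most $2a(|X_j|-|Y_j|)_+$. By independence and the density bound, these contributions have total mean at most $4tE\|X\|^2\le2\Phi$.

Averaging (13) gives $\langle E\|\Delta\|_R^2\rangle\le5\Phi+16Kt$. Since $E\|X+Y\|_R^2\le\Phi$, we conclude that $J\le12\Phi+32Kt$.

The last assertion of the theorem follows from $\Phi(t)\le\|R\|_F^2/t$ with $t=\|R\|_F/\sqrt K$. ∎

**Corollary 1.** *Under A1 and A2, for all sufficiently small $\mu$ and all $\sigma\le\sigma_0(\mu)$,*

$$P_{\rm ZA}\le C\min\{M^{1/6},\lambda_{\max}^{1/4}\}\,P_{\rm cvx}, \tag{14}$$

*where $C$ is an absolute constant.*

*Proof.* Write $\Psi=\Psi(M)$. Since $\lambda_k\ge1/2$, we have $\Psi\ge N/(1+\sqrt{2M})\ge K\sqrt M/3$. For $1\le t\le M$,

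$$\min\{1,\lambda/t\}\le\sqrt{M/t}\,\min\{1,\sqrt{\lambda/M}\},$$

so $\Phi(t)\le2\sqrt{M/t}\,\Psi$. Taking $t=M^{2/3}$ gives $\Phi(t)+Kt\le5M^{1/6}\Psi$.

The other bound is needed only when $\lambda_{\max}\le M$. In that case $\Psi\ge\mathrm{tr}R^{3/2}/(2\sqrt M)$. Moreover $\|R\|_F^2\le\sqrt{\lambda_{\max}}\,\mathrm{tr}R^{3/2}$ and $\mathrm{tr}R^{3/2}\ge N$. Hence

$$\min_{t\ge1}\{\Phi(t)+Kt\}\le2\sqrt K\|R\|_F\le4\lambda_{\max}^{1/4}\Psi .$$

Theorems 1 and 3 finish the proof. ∎

## 3. EXAMPLES

We evaluate the bounds on three inputs, in the regime of Corollary 1. Let $q$ divide $N$, let $0\le\delta\le1/2$, and put

$$R_{ij}=(1-\delta)\,1\{i=j\}+\delta\,1\{i\equiv j \bmod N/q\}. \tag{15}$$

This is the Toeplitz covariance of white noise plus a periodic signal of power $\delta$. The eigenvalue $\Lambda=1-\delta+\delta q$ has multiplicity $N/q$, and the other eigenvalues equal $1-\delta$.

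In the first example the input is white, so $\delta=0$. Then $P_{\rm ZA}$ and $P_{\rm cvx}$ both have order $\mu\sigma^2\sqrt{NK}$.

The second example has a weak periodic component, and it shows that (14) is sharp up to a factor $O(\sqrt L)$.

**Corollary 2.** *Let $8\le q\le M$ and $\delta=q^{-1/3}$ in (15). Under A1 and A2, for sufficiently small $\mu$ and $\sigma\le1$,*

$$P_{\rm ZA}\ge\tfrac1{65}\,q^{1/6}\,\mu\sigma^2\sqrt{NK},\qquad\text{while the SZA-LMS has}\qquad P\le51\sqrt L\,\mu\sigma^2\sqrt{NK}.$$

*Proof.* We have $q^{2/3}\le\Lambda\le\frac54q^{2/3}$ and $\|R\|_F^2\ge N\Lambda^2/q$. Therefore

$$\sqrt K\|R\|_F\ge q^{1/6}\sqrt{NK},\qquad \|R\|_F^2/\Lambda\ge Nq^{-1/3}\ge q^{1/6}\sqrt{NK},$$

where the last step uses $q\le M$. Theorem 3 gives the first claim. Also $\mathrm{tr}R^{3/2}\le3N$, so $\Psi(M/L)\le3\sqrt{NKL}$. Theorem 2 gives the second claim. ∎

Here $q^{1/6}$ has order $\lambda_{\max}^{1/4}$. When $K$ divides $N$, we may take $q=M$. A periodic component of power only $(K/N)^{1/3}$ then raises the error of the best ZA-LMS by a factor of order at least $(N/K)^{1/6}$. The SZA-LMS stays within $O(\sqrt L)$ of the white-input optimum.

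The third example has a strong periodic component, with $q=M$ and $\delta=1/2$. Now $\Lambda\ge M/2$, so

$$\Psi(M)\ge\frac{K\Lambda}{1+\sqrt{M/\Lambda}}\ge\frac N5 .$$

By Theorem 1, no convex penalty improves on the standard LMS by more than an absolute constant factor. This holds even when the system has a single non-zero tap.

## 4. CONCLUSION

Under A1 and A2, at small step size and high signal-to-noise ratio, the function $\Psi(N/K)$ gives the best excess MSE of convex regularized LMS within a factor $O(\sqrt{\log(N/K)})$. The SZA-LMS attains this level. The largest possible improvement over the optimally tuned ZA-LMS is $(N/K)^{1/6}$, up to the same factor, and it occurs for a stationary input covariance.

The results have limitations. The constants are not optimized, so the separation is asymptotic in $N/K$. The admissible step sizes in Theorems 2 and 3 depend on the problem. The SZA-LMS uses $R$, $K$ and $\sigma$, and it solves a box-constrained quadratic program at each iteration. Non-convex penalties, including the reweighted attractor of [2], are outside the scope of Theorem 1.

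It remains open whether the logarithmic factor is necessary, and whether the same laws hold for a tapped delay line without the independence assumption.
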